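\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,tikz}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\G}{\mathcal{G}}
\newcommand{\Gt}{\widetilde{\mathcal{G}}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pc}{\mathrm{pc}}
\newcommand{\Lyap}{\mathrm{Lyap}_0}

\title{\bf A short refutation of the composition lift conjecture\\
for path-complete Lyapunov functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Path-complete graphs encode sets of Lyapunov inequalities for switched systems. Lifts are meant to reduce the comparison of two such sets to a simulation between graphs. Jongeneel and Jungers showed that the forward composition lift does not achieve this for templates closed under composition with invertible dynamics, which refuted a conjecture from Debauche's thesis. This note proves their result without any case distinction, on every alphabet with at least two letters. Our two graphs are ordered because of a single chain of inequalities, and simulation fails because the lift creates no parallel edges. Separately, we consider their sufficient condition based on the transitive closure of the lift. We show that it is also necessary, provided the ordering is demanded for all classes of invertible dynamics and all templates closed under composition with them.
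\end{abstract}

\section{Introduction}

Several simple Lyapunov functions can often certify stability of a switched system when a single one cannot. The systems in this note are
\begin{equation}\label{equ:switched}
x(k+1)=f_{\sigma(k)}(x(k)),\qquad \sigma(k)\in\Sigma:=\{1,\dots,m\},
\end{equation}
where the switching is arbitrary and the maps $f_i:\R^n\to\R^n$ are continuous and fix the origin. Ahmadi, Jungers, Parrilo and Roozbehani~\cite{AJPR} proposed to record the inequalities between the functions in a labeled digraph $\G=(S,E)$, with $E\subseteq S\times S\times\Sigma$. The edge $(a,b,i)$ has tail $a$, head $b$ and label $i$. To certify stability, the graph has to account for every switching sequence.

\begin{definition}[Path-completeness]
A finite labeled digraph $\G$ is path-complete, written $\G\in\pc(\Sigma)$, if every finite word over $\Sigma$ is the sequence of labels along some path. Paths may repeat nodes and edges.
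\end{definition}

Let $\Lyap(\R^n)$ be the set of continuous, positive definite and radially unbounded functions on $\R^n$. Equivalently, these are the continuous functions bounded above and below by $\mathcal{K}_\infty$ functions of the Euclidean norm $\|x\|$. A \emph{template} $\V=\bigcup_n\V_n$ prescribes, in each dimension $n$, the functions among which one searches. A \emph{class of dynamics} $\F=\bigcup_n\F_n$ likewise prescribes the maps allowed in~\eqref{equ:switched}. Inequalities between functions are pointwise.

\begin{definition}[Path-complete Lyapunov functions]
Functions $V_s\in\Lyap(\R^n)$, $s\in S$, are admissible for $\G=(S,E)\in\pc(\Sigma)$ and the maps $f_1,\dots,f_m$ if
\[
V_a\ge V_b\circ f_i\qquad\text{for all }(a,b,i)\in E.
\]
\end{definition}

Different graphs lead to different tests, and one would like to know which test is less conservative.

\begin{definition}[Preorder]
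We write $\G\le_{\V,\F}\Gt$ if, for all $n$ and all $f_1,\dots,f_m\in\F_n$, the template $\V$ contains admissible functions for $\Gt$ whenever it contains admissible functions for $\G$.
\end{definition}

The combinatorial counterpart of this preorder is simulation. A possibly infinite graph $(S,E)$ \emph{simulates} $(\widetilde S,\widetilde E)$ if some map $R:\widetilde S\to S$ satisfies $(R(a),R(b),i)\in E$ for all $(a,b,i)\in\widetilde E$. The ordering holds for all templates and dynamics exactly when $\G$ simulates $\Gt$~\cite[Thm.~3.5]{PJ}. If only templates closed under addition are considered, the same is true with $\G$ replaced by a larger graph, its sum lift~\cite[Thm.~1]{DDJ23}.

The analogue for templates closed under composition with invertible linear dynamics was conjectured in~\cite[Conj.~8.20]{Deb} and refuted by Jongeneel and Jungers~\cite{JJ}. Our aim is a simpler proof of their result, given as Theorem~\ref{thm:main}. In Section~\ref{sec:transitive}, on which that proof does not depend, we turn to the repair that they proposed.

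\section{The composition lift}

For a word $w=j_1\cdots j_T\in\Sigma^*$, put $f_w:=f_{j_1}\circ\cdots\circ f_{j_T}$ and $V_{(s,w)}:=V_s\circ f_w$. The empty word $\varepsilon$ gives the identity map, and we identify $(s,\varepsilon)$ with $s$. Composing both sides of $V_a\ge V_b\circ f_i$ with $f_{wj}$ gives $V_{(a,wj)}\ge V_{(b,iw)}\circ f_j$. The composition lift collects these consequences.

\begin{definition}[Forward composition lift~{\cite[Sec.~7.5]{Deb}}]
Let $\G=(S,E)$ and $\G^{\circ0}:=\G$. For $T\ge1$, the graph $\G^{\circ T}$ has node set $S\times\Sigma^T$ and edges
\begin{equation}\label{equ:lift}
\big((a,wj),\,(b,iw),\,j\big),\qquad (a,b,i)\in E,\quad w\in\Sigma^{T-1},\quad j\in\Sigma.
\end{equation}
The forward composition lift $\G^\circ$ is the disjoint union of the graphs $\G^{\circ T}$, $T\ge0$.
\end{definition}

Call $\V$ \emph{$\F$-closed} if $V\circ f\in\V_n$ whenever $V\in\V_n$ and $f\in\F_n$. As in~\cite{JJ}, the dynamics will be invertible. A continuous bijection $f$ of $\R^n$ is a homeomorphism, by invariance of domain. Hence, if $f(0)=0$ and $V\in\Lyap(\R^n)$, then $V\circ f$ vanishes only at $0$ and has compact sublevel sets. For invertible dynamics and an $\F$-closed template we therefore have
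\begin{equation}\label{equ:closed}
V\in\V_n\cap\Lyap(\R^n),\quad f\in\F_n\quad\Longrightarrow\quad V\circ f\in\V_n\cap\Lyap(\R^n).
\end{equation}

The conjecture concerns graphs without superfluous inequalities, in the following sense.

\begin{assumption}[Non-redundancy]\label{ass:min}
The graph is strongly connected, and it stops being path-complete when any one edge is deleted.
\end{assumption}

\section{Main results}

\subsection{An ordering that the composition lift misses}

Composition with the dynamics was used to compare particular graphs in \cite[Prop.~4.2]{AJPR} and \cite[Ex.~3.9]{PJ}, and it was turned into a lift in~\cite[Sec.~3.2]{DDJ22}. We take the conjecture in the form considered in~\cite{JJ}.

\begin{conjecture}[{\cite[Conj.~8.20]{Deb}}]\label{conj}
Let $\F$ be a class of invertible linear maps and let $\G,\Gt\in\pc(\Sigma)$ satisfy Assumption~\ref{ass:min}. Then $\G^\circ$ simulates $\Gt$ if and only if $\G\le_{\V,\F}\Gt$ for every $\F$-closed template $\V$.
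\end{conjecture}

Simulation does imply the ordering~\cite[Thm.~7.65]{Deb}. The other direction is easy to break with a degenerate class, since all graphs are ordered when $\F$ contains only the identity. The counterexample in~\cite[Sec.~IV-A]{JJ}, which has $m=2$, is stronger: one pair of graphs works for every class of invertible maps. We prove the result in this form.

\begin{theorem}[Conjecture~\ref{conj} is false]\label{thm:main}
For every $m\ge2$ there are $\G,\Gt\in\pc(\Sigma)$, both satisfying Assumption~\ref{ass:min}, such that
\begin{enumerate}[(i)]
\item $\G\le_{\V,\F}\Gt$ for every class $\F$ of invertible dynamics, linear or not, and every $\F$-closed template $\V$;
\item $\G^\circ$ does not simulate $\Gt$.
\end{enumerate}
\end{theorem}

\begin{proof}
Each of the two graphs is a union of cycles through a hub $h$,
\begin{equation}\label{equ:cycles}
h\xrightarrow{\ i\ }c_{ij}\xrightarrow{\ j\ }h,\qquad i,j\in\Sigma.
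\end{equation}
In $\G$ the middle nodes $c_{ij}$ are all distinct. In $\Gt$, those with the same $j$ are merged into one node $c_j$; see Figure~\ref{fig:graphs}.

\emph{Step 1: the ordering.} Functions in $\V$ that are admissible for $\G$ satisfy
\[
V_h\ \ge\ V_{c_{ij}}\circ f_i\ \ge\ (V_h\circ f_j)\circ f_i .
\]
So $W_h:=V_h$ and $W_{c_j}:=V_h\circ f_j$ satisfy $W_h\ge W_{c_j}\circ f_i$ and $W_{c_j}=W_h\circ f_j$. By~\eqref{equ:closed}, they lie in $\V$ and are admissible for $\Gt$.

\emph{Step 2: no simulation.} Call two edges \emph{parallel} if they differ only in their label. A simulation sends parallel edges to parallel edges, and $\Gt$ has the pair $(h,c_1,1)$, $(h,c_1,2)$. But $\G$ has no parallel edges, and the lift adds none, because in~\eqref{equ:lift} the tail determines the label.

\emph{Step 3: the hypotheses.} Both graphs are strongly connected through $h$, and concatenating the cycles~\eqref{equ:cycles} shows that they are path-complete. Every path visits $h$ at every second node, so a path labeled $ij\,1\,ij$ starts one of its two blocks $ij$ at $h$. The only path from $h$ labeled $ij$ is the cycle~\eqref{equ:cycles}. Hence neither edge of that cycle can be deleted.
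\end{proof}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth,auto,font=\small,
  v/.style={circle,draw,minimum size=7mm,inner sep=0pt}]
\node[v] (h) at (0,0) {$h$};
\node[v] (c11) at (-2.1,1.4) {$c_{11}$};
\node[v] (c21) at (-2.1,-1.4) {$c_{21}$};
\node[v] (c12) at (2.1,1.4) {$c_{12}$};
\node[v] (c22) at (2.1,-1.4) {$c_{22}$};
\foreach \p in {1,2}{\foreach \q in {1,2}{
  \draw[->] (h) to[bend left=14] node[inner sep=1pt] {$\p$} (c\p\q);
  \draw[->] (c\p\q) to[bend left=14] node[inner sep=1pt] {$\q$} (h);}}
\node at (0,-1.8) {$\G$};
\node[v] (g) at (7,0) {$h$};
\node[v] (d1) at (4.7,0) {$c_1$};
\node[v] (d2) at (9.3,0) {$c_2$};
\foreach \q in {1,2}{
  \draw[->] (g) to[bend left=20] node {$1,2$} (d\q);
  \draw[->] (d\q) to[bend left=20] node {$\q$} (g);}
\node at (7,-1.8) {$\Gt$};
\end{tikzpicture}
\caption{The graphs of Theorem~\ref{thm:main} for $m=2$. An arrow labeled $1,2$ stands for two parallel edges.}
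\label{fig:graphs}
\end{figure}

The ingredients of this proof have precedents. The graph $\G$ is the expanded form of the test on products of length two, called $H_2$ in~\cite[Sec.~2]{AJPR}. Assigning $V_h\circ f_j$ to a middle node goes back to~\cite[Eq.~(2.5)]{AJPR}. Jongeneel and Jungers use the same substitution, and it is their observation that $\G^{\circ T}$ has no parallel edges for $T\ge1$.

Their proof, the only earlier one we know, rests on graphs with cycles labeled $1$, $12$ and $22$. It verifies four inequalities one by one. It then excludes simulation by the unlifted graph by fixing the image of one node and trying three images for the other, and treats the lifts separately. Path-completeness and Assumption~\ref{ass:min} are left to the reader. Using all words of length two makes the graphs larger (five and three nodes for $m=2$, against three and two), but lets every cycle be treated alike. One chain then gives the ordering, and one pattern of words gives non-redundancy of both graphs. The search over images disappears once the absence of parallel edges is used for $T=0$ as well, a shortcut that also applies to their pair.

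With one more observation, three nodes suffice for the first graph, and the second can be taken to be its dual (\textit{i.e.}, the graph with all edges reversed).

\begin{example}[A graph and its dual]
Let $m\ge2$, and form $\mathcal{H}$ from~\eqref{equ:cycles} by merging the nodes $c_{ij}$ with the same $i$. Its dual is $\Gt$. Steps 1 and 3 apply unchanged with $\mathcal{H}$ in place of $\G$. In $\mathcal{H}^\circ$, a tail of parallel edges must be a middle node of $\mathcal{H}$, and so has a single incoming edge. In $\Gt$, the tail $h$ of parallel edges is entered by every label. Thus $\mathcal{H}^\circ$ does not simulate $\Gt$, and this pair also proves Theorem~\ref{thm:main}. \hfill$\circ$
\end{example}

\subsection{The transitive composition lift}\label{sec:transitive}

Step 1 uses a chain of two inequalities of $\G$ and an identity, whereas each edge of $\G^\circ$ uses exactly one inequality. To allow such chains and identities, \cite[Sec.~IV-B]{JJ} introduces a transitive closure $(\G^\circ)^+$, which we now write out explicitly.

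For $p=(s,w)\in S\times\Sigma^*$ and $u\in\Sigma^*$, put $pu:=(s,wu)$, so that $V_{pu}=V_p\circ f_u$. Write
\[
(a,w)\to(b,iw)\qquad\text{for }(a,b,i)\in E,\ w\in\Sigma^*,
\]
and write $p\rightsquigarrow q$ if zero or more arrows lead from $p$ to $q$. Note that $p\rightsquigarrow q$ implies $pu\rightsquigarrow qu$. The edges of $\G^\circ$ are exactly the triples $(p,q,j)$ with $p\to qj$. The graph $(\G^\circ)^+$ has the same nodes, and its edges are the triples $(p,q,j)$ with $p\rightsquigarrow qj$.

The implication (i)$\Rightarrow$(ii) below is stated in~\cite{JJ}; we have not seen the converse in the literature. For the converse we follow the strategy of~\cite{PJ} and build functions that satisfy only the inequalities forced by the graph. They are suprema along trajectories, as is customary in converse Lyapunov theory.

\begin{theorem}[Characterization over all invertible dynamics]\label{thm:trans}
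For $\G,\Gt\in\pc(\Sigma)$, the following are equivalent:
\begin{enumerate}[(i)]
\item $(\G^\circ)^+$ simulates $\Gt$;
\item $\G\le_{\V,\F}\Gt$ for every class $\F$ of invertible dynamics and every $\F$-closed template $\V$.
\end{enumerate}
The equivalence persists if (ii) ranges only over all classes of invertible linear maps.
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). Let $V_s\in\V$ be admissible for $\G$. An arrow $p\to q$ gives $V_p\ge V_q$, so $p\rightsquigarrow qj$ gives $V_p\ge V_q\circ f_j$. If $R$ is a simulation, then by~\eqref{equ:closed} the functions $W_a:=V_{R(a)}$ lie in $\V$ and are admissible for $\Gt$.

(ii)$\Rightarrow$(i). We construct invertible linear maps $f_i$ of $\R^2$ and functions $V_s$, admissible for $\G$, such that
\begin{equation}\label{equ:faithful}
V_p\ge V_q\quad\Longrightarrow\quad p\rightsquigarrow q\qquad\text{for all }p,q\in S\times\Sigma^*.
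\end{equation}
This suffices. Indeed, the template $\{V_p\mid p\in S\times\Sigma^*\}$ is closed for $\F=\{f_1,\dots,f_m\}$, so by (ii) it contains admissible functions $W_a=V_{R(a)}$ for $\Gt$. Each edge $(a,b,i)$ of $\Gt$ gives $V_{R(a)}\ge V_{R(b)i}$, and~\eqref{equ:faithful} shows that $R$ is a simulation.

\emph{Step 1: the maps.} We use the standard matrix encoding of words,
\[
f_i(x):=\delta\begin{pmatrix}m+1&i\\0&1\end{pmatrix}x,\qquad e:=\begin{pmatrix}0\\1\end{pmatrix},
\]
with $\delta>0$ so small that $\|f_i(x)\|\le\|x\|/2$ for all $i$ and $x$. For $w=j_1\cdots j_T$, the ratio of the two coordinates of $f_w(e)$ is $\sum_{l=1}^T j_l(m+1)^{l-1}$. This number determines $w$, so the points $f_w(e)$ are distinct.

\emph{Step 2: the functions.} Enumerate $S\times\Sigma^*$ as $(t_k,v_k)$, $k\ge1$. Put $r_0:=1$, and successively choose $r_k>0$ so large that $x_k:=r_ke$ and $y_k:=f_{v_k}(x_k)$ satisfy $\|y_k\|\ge r_{k-1}+1$. In particular, $r_k\ge r_{k-1}+1$. The set
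\[
Z_k:=\{x\mid\|x\|\le r_{k-1}\}\cup\{f_w(x_k)\mid w\ne v_k\}
\]
is a closed ball together with finitely many points, and it does not contain $y_k$. Choose a continuous $\varphi_k:\R^2\to[0,r_k+1]$ that vanishes on $Z_k$ and has $\varphi_k(y_k)=r_k+1$. Define
\begin{equation}\label{equ:V}
V_s(x):=\sup\Big(\{\|x\|\}\cup\big\{\varphi_l(f_w(x))\ \big|\ l\ge1,\ w\in\Sigma^*,\ s\rightsquigarrow(t_l,w)\big\}\Big).
\end{equation}
The term indexed by $(l,w)$ vanishes unless $2^{-|w|}\|x\|>r_{l-1}\ge l$, so only finitely many terms are nonzero on any bounded set. Hence $V_s$ is continuous. Since $V_s(0)=0$ and $V_s(x)\ge\|x\|$, it belongs to $\Lyap(\R^2)$.

Let $(a,b,i)\in E$. If $b\rightsquigarrow(t_l,w)$, then $a\to(b,i)\rightsquigarrow(t_l,wi)$. So each term $\varphi_l(f_{wi}(x))$ of $V_b(f_i(x))$ is also a term of $V_a(x)$. As $\|f_i(x)\|\le\|x\|$, we get $V_a\ge V_b\circ f_i$, and the functions are admissible.

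\emph{Step 3: proof of~\eqref{equ:faithful}.} Let $V_p\ge V_q$, with $p=(s,u)$ and $q=(t_k,v_k)$. Evaluating at $x_k$ gives
\[
V_s(f_u(x_k))\ \ge\ V_{t_k}(y_k)\ \ge\ \varphi_k(y_k)\ =\ r_k+1 .
\]
Consider the terms of~\eqref{equ:V} at $x=f_u(x_k)$. The norm is at most $r_k$. Terms with $l<k$ are at most $r_l+1\le r_k$. Terms with $l>k$ vanish, because $r_k\le r_{l-1}$. Therefore $\varphi_k(f_{wu}(x_k))>0$ for some $w$ with $s\rightsquigarrow(t_k,w)$. Since $\varphi_k$ vanishes on $Z_k$, we have $wu=v_k$, and thus $p=(s,u)\rightsquigarrow(t_k,wu)=q$.
\end{proof}

Theorem~\ref{thm:trans} explains why our counterexample shares its substitution with that of~\cite{JJ}. Take any pair with the properties in Theorem~\ref{thm:main}, and a simulation $R$ of $\Gt$ by $(\G^\circ)^+$. Along an edge of $(\G^\circ)^+$ obtained from $d$ arrows, the word length changes by $d-1$. These changes sum to zero around each cycle of $\Gt$, and every edge of $\Gt$ lies on a cycle. We cannot have $d=1$ on all edges, since $\G^\circ$ does not simulate $\Gt$. So $d=0$ on some edge $(a,b,i)$, and there $W_a=W_b\circ f_i$.

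\section{Conclusion and future work}

Conjecture~\ref{conj} already fails for the standard test on products of length two, as soon as there are two modes. For invertible dynamics and a composition-closed template, nodes of that test can be merged so that parallel edges appear, and the composition lift cannot produce such edges (Theorem~\ref{thm:main}). The transitive closure gives an exact characterization when all classes of invertible dynamics and all their closed templates are considered together (Theorem~\ref{thm:trans}). The converse uses a purpose-built class and template. It does not characterize the ordering for a prescribed class, such as all invertible linear maps, or for a prescribed template, such as quadratic forms. We leave these questions open.

\begin{thebibliography}{9}

\bibitem{AJPR}
A.~A. Ahmadi, R.~M. Jungers, P.~A. Parrilo, and M.~Roozbehani, ``Joint spectral radius and path-complete graph Lyapunov functions,'' \emph{SIAM J. Control Optim.}, vol.~52, no.~1, pp.~687--717, 2014. arXiv:1111.3427.

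\bibitem{PJ}
M.~Philippe and R.~M. Jungers, ``A complete characterization of the ordering of path-complete methods,'' in \emph{Proc. 22nd ACM Int. Conf. Hybrid Systems: Computation and Control}, 2019.

\bibitem{DDJ23}
V.~Debauche, M.~Della Rossa, and R.~M. Jungers, ``Characterization of the ordering of path-complete stability certificates with addition-closed templates,'' in \emph{Proc. 26th ACM Int. Conf. Hybrid Systems: Computation and Control}, 2023.

\bibitem{Deb}
V.~Debauche, ``Path-complete and neural Lyapunov functions: Computation and performance,'' Ph.D. dissertation, UCLouvain, 2024.

\bibitem{JJ}
W.~Jongeneel and R.~M. Jungers, ``Ordering and refining path-complete Lyapunov functions through composition lifts,'' in \emph{Proc. 64th IEEE Conf. Decision and Control}, 2025. arXiv:2503.18189.

\bibitem{DDJ22}
V.~Debauche, M.~Della Rossa, and R.~M. Jungers, ``Comparison of path-complete Lyapunov functions via template-dependent lifts,'' \emph{Nonlinear Analysis: Hybrid Systems}, vol.~46, 2022. arXiv:2110.13474.

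\end{thebibliography}
\end{document}
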